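\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Wd}{\mathcal W_{\rm diss}}
\newcommand{\mE}{\mathbb E}
\newcommand{\mR}{\mathbb R}
\newcommand{\mZ}{\mathbb Z}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Stochastic thermodynamic engines\\ under a potential of bounded depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximal power of an overdamped engine in a heat bath with a periodic, piecewise $C^1$ temperature profile. The engine lives on an $n$-dimensional flat torus of arbitrary size. Only the depth $\max_xU-\min_xU\le D$ of the controlling potential is bounded, while its shape and gradient are free. We show that the maximal power is finite if and only if the temperature has no upward jump. If, in addition, the heating rate meets an explicit smallness condition, we obtain the maximal power in closed form, and it is the same in every dimension. For continuous nonconstant profiles we prove two further laws. As $D\to\infty$, the maximal power is asymptotic to $\max\{1,n/2\}$ times the quasi-static optimum. As $n\to\infty$, it stays bounded below a critical depth and grows linearly above it. We determine the infimum of the critical depths of all such profiles with values in $[T_c,T_h]$; it always exceeds $7.5\,k_BT_c$.
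\end{abstract}

\section{Introduction}

Carnot's bound limits the efficiency of a heat engine, but it places no limit on power. Questions about power require a dynamical model, and stochastic thermodynamics supplies one \cite{Sekimoto,Seifert}. Within it, engines that alternate between two baths were optimized in \cite{SS,Fu21}, and the losses of an overdamped ensemble were identified with an action integral in Wasserstein space \cite{Aurell}. Baths whose temperature varies continuously were treated in linear response \cite{BSS,Bauer}, at low friction \cite{Movilla}, and, by Fu, Movilla Miangolarra, Taghvaei, Chen and Georgiou \cite{Fu22}, in the nonlinear overdamped regime.

It is shown in \cite{Fu22} that an unrestricted potential draws limitless power from every nonconstant profile, whether the temperature rises gradually or by a jump. The divergence is attributed there to large forces, and it is removed by bounding the mean-square force or the Fisher information of the state. Other works bound the stiffness of a harmonic trap \cite{Plata}, the amplitude of a Hamiltonian of fixed shape \cite{Ye}, or, for a Brownian gyrator, the force and its gradient \cite{ZhaoXu}. These restrictions concern steepness or shape. However, the traps that produce the divergence in \cite{Fu22} are also infinitely deep, whereas a physical trap has finite depth.

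The aim of this paper is to find out what a bound $D$ on the depth alone implies. We have not found this question in the literature. We work on a torus of dimension $n$ and arbitrary side, with a positive, piecewise $C^1$ temperature profile of period $t_f$, and with $k_B=1$. The answer has four parts.
\begin{enumerate}
\item[i)] The maximal power is finite if the temperature has no upward jump. Otherwise it is infinite for every $D>0$ (Proposition~\ref{prop:finite}).
\item[ii)] If there is no upward jump and $t_f\int_0^{t_f}e^{D/T}(\dot T_+/T)^2dt\le\frac14$, the maximal power in every dimension is
\[
\frac1{t_f}\int_0^{t_f}\kappa(D/T)\,\dot T_+\,dt,\qquad
\kappa(\delta):=\frac{\delta}{e^\delta-1}-1-\log\frac{\delta}{e^\delta-1},
\]
where $\dot T_+=\max\{\dot T,0\}$ (Proposition~\ref{prop:exact}).
\item[iii)] For continuous profiles, bounding the depth amounts to charging the mean-square force at the price $1/\sinh^2(D/2T)$, up to an arbitrarily small change in $D$ and an error independent of $n$. Hence each nonconstant continuous profile has a critical depth that separates bounded power from power proportional to $n$. The infimum of these depths over a given temperature range solves an explicit equation (Propositions~\ref{prop:price} and~\ref{prop:critical}).
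\item[iv)] For continuous profiles and fixed $n$, the maximal work per cycle divided by $D$ tends to $\max\{1,n/2\}\int_0^{t_f}(\dot T_+/T)\,dt$ as $D\to\infty$ (Proposition~\ref{prop:deep}).
\end{enumerate}

Part ii) rests on a version of the HWI inequality of Otto and Villani \cite{OV} that tolerates a bounded perturbation, in the spirit of Holley and Stroock \cite{HS}, at the cost of a sharp additive constant. That constant, $\kappa$, is classical: it is the logarithm of Specht's ratio \cite{Specht}, and it appears as a bound on relative entropy in \cite{DDR}. Part iii) uses travelling waves. Transport by a travelling potential is an old idea \cite{LB}, and time-periodic potentials have been used to imitate steady driving \cite{BJR,SN}. We combine this idea with two-scale correctors \cite{BLP} and prove a matching converse.

Section~\ref{sec:background} describes the model. Section~\ref{sec:entropy} develops the entropy estimates, and Section~\ref{sec:power} contains the results on power. Section~\ref{sec:conclusions} lists what remains open. Two constructions are given in the appendix.

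\section{Background on Stochastic Energetics}\label{sec:background}

We consider the overdamped dynamics
\[
\gamma\,dX_t=-\nabla U(t,X_t)\,dt+\sqrt{2\gamma k_BT(t)}\,dB_t
\]
on the torus $(\mR/L\mZ)^n$. We use periodic boundary conditions because a bounded potential has no normalizable equilibrium on $\mR^n$. The side $L$ is a design parameter. We choose units in which $k_B=\gamma=1$, and we normalize Lebesgue measure so that the uniform density equals $1$.

The temperature has period $t_f$ and takes values in $[T_c,T_h]$, with $T_c>0$. It is piecewise $C^1$: each period contains finitely many break points, at which $T$ and $\dot T$ have one-sided limits. The symbol $\dot T$ denotes the derivative away from these points, while Stieltjes integrals $\oint\cdot\,dT$ over a period include the jumps.

A \emph{cycle} is a $t_f$-periodic family of positive probability densities $\rho(t,\cdot)$ that is continuous and piecewise $C^1$ in $t$, with values in the smooth functions of $x$. The Fokker--Planck equation reads
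\begin{equation}\label{eq:FP}
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=\nabla\phi,\qquad U=-\phi-T\log\rho .
\end{equation}
Thus a cycle determines its velocity $v$ and, up to a function of time, the potential that drives it. Let $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ be the inner product and norm of $L^2(\rho)$, and set
\[
H(\rho):=\int\rho\log\rho\,dx,\qquad I(\rho):=\int\frac{|\nabla\rho|^2}{\rho}\,dx,\qquad f:=-T\nabla\log\rho .
\]
These are the negative entropy, the Fisher information and the entropic force. Note that $\nabla U=f-v$ and $-T\dot H=\langle f,v\rangle_\rho$. As in \cite[Section 3]{Fu22}, the work delivered in one period is
\begin{equation}\label{eq:work}
\cW(\rho)=\int_0^{t_f}\big(\langle f,v\rangle_\rho-\|v\|_\rho^2\big)dt=\oint H(\rho)\,dT-\Wd,\qquad
\Wd:=\int_0^{t_f}\|v\|_\rho^2\,dt .
\end{equation}

A cycle has \emph{depth at most} $D$ if, away from the break points,
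\[
\osc U(t,\cdot):=\max_xU(t,x)-\min_xU(t,x)\le D .
\]
We write $\cW_n^\star(D)$ for the supremum of $\cW$ over all $L$ and all such cycles. The maximal power is
\[
\cP_n^\star(D):=\cW_n^\star(D)/t_f .
\]
Adding a uniformly distributed coordinate changes neither work nor depth, so $\cW_n^\star$ is nondecreasing in $n$. Neither quantity changes when a cycle is extended periodically to a torus whose side is a multiple of $L$.

Suppose that $T$ has no upward jump, and let $\nu$ be a state on the cycle where $H$ is smallest. Since $\oint dT=0$ and $H(\rho)-H(\nu)\ge0$,
\begin{equation}\label{eq:basic}
\cW\le\int_0^{t_f}\big(H(\rho)-H(\nu)\big)\dot T_+\,dt-\Wd .
\end{equation}
The orbit is a closed curve of length $\int\|v\|_\rho\,dt$ in the Wasserstein metric $W_2$. Hence, at all times,
\begin{equation}\label{eq:diam}
W_2(\rho,\nu)\le\tfrac12\sqrt{t_f\Wd}.
\end{equation}

\section{Cyclic operation: entropy and depth}\label{sec:entropy}

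For a cycle of depth at most $D$, put $\delta:=D/T$ and $g:=\rho\,e^{(U-\min_xU)/T}$. Then
\begin{equation}\label{eq:pair}
e^{-\delta}g\le\rho\le g
\end{equation}
and $v=-T\nabla\log g$. So the dissipation controls the gradient of a function comparable to $\rho$, although it gives no control of the gradient of $\rho$ itself. In this section $\rho$ and $\nu$ are smooth positive probability densities, and $g$ is any smooth function that satisfies \eqref{eq:pair} for some $\delta>0$.

\subsection{A dimension-free estimate}

Let $\alpha:=\delta/(e^\delta-1)\in(0,1)$ and $h:=\alpha g$, so that $\kappa(\delta)=\alpha-1-\log\alpha$. On $[e^{-\delta},1]$, the convex function $m\log m$ lies below its chord $\alpha(m-1)$. Take $m=\rho/g$, multiply by $g$ and integrate. This gives
\begin{equation}\label{eq:specht}
H(\rho)\le\kappa(\delta)+\int\rho\log h\,dx+1-\int h\,dx .
\end{equation}
Since $1-y\le-\log y$, the relative entropy of $\rho$ with respect to $g/\!\int g$ is at most $\kappa(\delta)$. The probability density that takes only the values $1/\alpha$ and $e^{-\delta}/\alpha$ has $H=\kappa(\delta)$.

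We use two facts about optimal transport on a flat torus.
\begin{enumerate}
\item[(A)] Let $(X,Y)$ be the optimal coupling of $\rho$ and $\nu$, and let $X_\tau$ be the point a fraction $\tau\in[0,1]$ of the way along the shortest segment from $X$ to $Y$. Then $X_\tau$ has a density $\rho_\tau$, and $\rho_\tau(X_\tau)\le\rho(X)^{1-\tau}\nu(Y)^\tau$ almost surely. This is the Jacobian inequality of \cite{CMS} in zero curvature.
\item[(B)] If $h$ is smooth and positive, and $h'\ge0$ is bounded and has the same integral, then $H(h)-H(h')\le W_2(h,h')\sqrt{I(h)}$. This is the HWI inequality \cite{OV}, \cite[Corollary 20.13]{Villani}. Both sides scale linearly with the common mass, so no normalization is needed.
\end{enumerate}

\begin{proposition}\label{prop:HWI}
Under \eqref{eq:pair}, for every $n$ and $L$,
\[
H(\rho)-H(\nu)\le\kappa(\delta)+4e^{\delta/2}\,W_2(\rho,\nu)\,\|\nabla\log g\|_\rho .
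\]
\end{proposition}

\begin{proof}
With $(X,Y)$ as in (A), define
\[
Z:=\log\frac{h(X)}{\nu(Y)}-\frac{h(Y)}{\nu(Y)}+1,\qquad R:=W_2(\rho,\nu)\sqrt{I(g)} .
\]
By \eqref{eq:specht}, $H(\rho)-H(\nu)\le\kappa(\delta)+\mE Z$. The inequalities $y\le e^{y-1}$ and $1+y\le e^y$, at $y=h(Y)/\nu(Y)$, give
\begin{equation}\label{eq:Z}
h(Y)\le e^{-Z}h(X),\qquad h(Y)+\nu(Y)\le e^{1-Z}h(X).
\end{equation}
We bound the two terms in $Z\le\min\{Z_+,2\}+(Z-2)_+$ separately.

On the event $Z>0$ we have $\nu(Y)\le e\,h(X)$ and $\rho(X)\le h(X)/\alpha$. By (A), $\rho_\tau(X_\tau)\le(e/\alpha)h(X)$. Therefore, on this event,
\[
1-e^{-Z/2}\le\frac{\sqrt{h(X)}-\sqrt{h(Y)}}{\sqrt{h(X)}}
\le\sqrt{\frac e\alpha}\,\dist(X,Y)\int_0^1\frac{|\nabla\sqrt h|(X_\tau)}{\sqrt{\rho_\tau(X_\tau)}}\,d\tau .
\]
For each $\tau$, the second moment of the integrand is at most $\int|\nabla\sqrt h|^2dx=\alpha I(g)/4$. The Cauchy--Schwarz inequality gives $\mE(1-e^{-Z/2})_+\le\frac12\sqrt e\,R$. By concavity, $1-e^{-z/2}\ge\frac12(1-e^{-1})\min\{z,2\}$ for $z\ge0$. Hence
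\[
\mE\min\{Z_+,2\}\le\frac{\sqrt e}{1-e^{-1}}\,R\le3R .
\]

Next, let $\mu_0\le\rho$ and $\mu_1\le\nu$ be the densities of the laws of $X$ and $Y$ restricted to the event $Z>2$. Since $\alpha\rho\le h$, the function $h':=h-\alpha\mu_0+\alpha\mu_1$ is nonnegative. Moving only the mass $\alpha\mu_0$ shows that $W_2(h,h')^2\le\alpha W_2(\rho,\nu)^2$. So (B) gives $H(h)-H(h')\le\alpha R$. On the other hand, $F(y):=y\log y$ satisfies
\[
F(h-\alpha\mu_0)\le F(h)-\alpha\mu_0\log h,\qquad
F(h')\le F(h-\alpha\mu_0)+\alpha\mu_1\big(1+\log(h+\nu)\big).
\]
The first inequality uses the monotonicity of the logarithm. The second uses convexity and $h'\le h+\nu$. Integrating and applying \eqref{eq:Z}, we obtain $H(h)-H(h')\ge\alpha\,\mE(Z-2)_+$. Thus $\mE(Z-2)_+\le R$.

Altogether $\mE Z\le4R$. Finally, $I(g)\le e^\delta\|\nabla\log g\|_\rho^2$ by \eqref{eq:pair}.
\end{proof}

The constant $\kappa(\delta)$ cannot be lowered. To see this, take $g$ constant, $\nu=1$, and $\rho$ a mollification of the two-valued density above.

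\subsection{An estimate in fixed dimension}

The next bound depends on $n$, but its right side grows only linearly in $\delta$ and contains no product of distance and speed.

\begin{lemma}\label{lem:sobolev}
Let $p>2$, $p\ge n$ and $L\ge1$. There is a constant $C=C(n,p)$ such that, under \eqref{eq:pair},
\[
H(\rho)-H(\nu)\le\frac p2\,\delta+C\big(1+\|\nabla\log g\|_\rho+W_2(\rho,\nu)\big).
\]
\end{lemma}

\begin{proof}
Divide the torus into $N^n$ equal cubes with side in $[1,2]$, indexed by $i\in(\mZ/N\mZ)^n$. Let $\pi_i$ be the $\rho$-mass of cube $i$. Let $\rho_i$ be the conditional density with respect to normalized measure on that cube, and let $g_i$ be $g$ rescaled by the same factor.

For $q:=p/(p-2)$, the Sobolev space $H^1$ of a cube embeds in $L^{2q}$. Jensen's inequality and \eqref{eq:pair} give
\[
H(\rho_i)\le\frac1{q-1}\log\int g_i^q=\frac p2\log\|\sqrt{g_i}\|_{L^{2q}}^2
\le\frac p2\log\Big(Ce^\delta\big(1+\|\nabla\log g\|_{\rho_i}^2\big)\Big).
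\]
By concavity of the logarithm, $\sum_i\pi_iH(\rho_i)\le\frac p2\delta+C(1+\|\nabla\log g\|_\rho)$.

Let $i(X)$ and $i(Y)$ index the cubes that contain the optimally coupled points, and let $\mathsf S$ denote Shannon entropy. The chain rule gives
\[
H(\rho)=\sum_i\pi_iH(\rho_i)+n\log N-\mathsf S(i(X)),\qquad H(\nu)\ge n\log N-\mathsf S(i(Y)).
\]
We have $i(Y)=i(X)+K$ modulo $N$, for a random $K\in\mZ^n$ with $|K|\le\dist(X,Y)+\sqrt n$. By Gibbs' inequality,
\[
\mathsf S(i(Y))-\mathsf S(i(X))\le\mathsf S(K)\le\mE|K|+\log\sum_{k\in\mZ^n}e^{-|k|}\le W_2(\rho,\nu)+C .
\]
Combining these estimates proves the lemma.
\end{proof}

\section{Maximizing power under a depth constraint}\label{sec:power}

\subsection{Finite and limitless power}

\begin{proposition}\label{prop:finite}
Let $n\ge1$ and $D>0$. If $T$ has an upward jump, then $\cP_n^\star(D)=\infty$. Otherwise, for every $p>2$ with $p\ge n$,
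\begin{equation}\label{eq:finite}
\cW_n^\star(D)\le\frac p2\,D\int_0^{t_f}\frac{\dot T_+}T\,dt+C,
\end{equation}
where $C$ depends only on $n$, $p$ and the profile.
\end{proposition}

\begin{proof}
The first statement is proved in Section~\ref{app:jump}. For the second, we may assume $L\ge1$ by periodic extension. Insert Lemma~\ref{lem:sobolev} into \eqref{eq:basic}, and use \eqref{eq:diam} and $\|\nabla\log g\|_\rho=\|v\|_\rho/T$. The Cauchy--Schwarz inequality gives
\[
\cW\le\frac p2\,D\int_0^{t_f}\frac{\dot T_+}T\,dt+C'\big(1+\sqrt{\Wd}\big)-\Wd .
\]
Maximizing over $\Wd\ge0$ yields \eqref{eq:finite}.
\end{proof}

\begin{remark}
Gradual and abrupt heating, which both give limitless power in \cite{Fu22}, are thus separated by a bound on depth. In particular, the Carnot profile yields limitless power with potentials of arbitrarily small depth.
\end{remark}

\subsection{Maximal power under gentle heating}

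We measure the heating rate by the dimensionless number
\[
\Lambda:=t_f\int_0^{t_f}e^{D/T}\Big(\frac{\dot T_+}T\Big)^2dt .
\]

\begin{proposition}\label{prop:exact}
Suppose that $T$ has no upward jump. For all $n\ge1$ and $D>0$,
\begin{equation}\label{eq:exact}
\cP_n^\star(D)\ge\frac1{t_f}\int_0^{t_f}\kappa(D/T)\,\dot T_+\,dt,
\end{equation}
and equality holds if $\Lambda\le\frac14$.
\end{proposition}

\begin{proof}
Insert Proposition~\ref{prop:HWI} and \eqref{eq:diam} into \eqref{eq:basic}. Every cycle of depth at most $D$ then satisfies
\begin{align}
\cW&\le\int_0^{t_f}\kappa(D/T)\dot T_+\,dt+2\sqrt{t_f\Wd}\int_0^{t_f}e^{D/2T}\frac{\dot T_+}T\|v\|_\rho\,dt-\Wd\nonumber\\
&\le\int_0^{t_f}\kappa(D/T)\dot T_+\,dt-\big(1-2\sqrt\Lambda\big)\Wd .\label{eq:stable}
\end{align}
It remains to prove \eqref{eq:exact}, and we may take $n=1$.

Choose finitely many short, disjoint closed intervals $A_i$, free of break points, on which $\dot T>0$. Choose numbers $0<\delta_i<\min_{A_i}D/T$. This can be done so that $\sum_i\kappa(\delta_i)\int_{A_i}\dot T\,dt$ is as close as we wish to $\int\kappa(D/T)\dot T_+\,dt$. Mollifying the two-valued density gives smooth densities $\rho_i$ on the unit circle, with $\osc\log\rho_i\le\delta_i$ and $H(\rho_i)$ close to $\kappa(\delta_i)$. Let $\chi_i(t)\in[0,1]$ be smooth, supported in $A_i$, and equal to $1$ on most of $A_i$. Set
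\[
\rho:=1+\sum_i\chi_i(t)(\rho_i-1).
\]
Then $\sup_t\osc(T\log\rho)<D$, and $\oint H\,dT$ is close to $\int\kappa(D/T)\dot T_+\,dt$.

Now shrink the circle to length $L$. This leaves $H$ unchanged and multiplies both $\phi$ and $\Wd$ by $L^2$. For small $L$ the depth is at most $D$, and the dissipation tends to zero with $L$.
\end{proof}

\begin{remark}
The protocol switches on a fine two-level grating while the bath warms, and switches it off while the bath cools. The state stays close to equilibrium, so we call the right side of \eqref{eq:exact} the \emph{quasi-static optimum}. When $T$ is nonconstant and $\Lambda<\frac14$, \eqref{eq:stable} forces $\Wd\to0$ along every maximizing sequence. The efficiency $\cW/(\cW+\Wd)$ of \cite{Fu22} then tends to $1$, in contrast with the value $\frac12$ found there for fast driving under a Fisher bound.
\end{remark}

\subsection{Maximal power with many degrees of freedom}

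From here to the end of Section~\ref{sec:power}, $T$ is \emph{continuous}. Write $s:=\sinh(D/2T)$ and $c:=\cosh(D/2T)$. For a cycle of any depth, define
\[
\cJ_D(\rho):=\cW(\rho)-\int_0^{t_f}\frac{\|\nabla U\|_\rho^2}{s^2}\,dt .
\]
Let $\cJ_n^\star(D)$ be its supremum over all $L$ and all cycles in dimension $n$. It is nonnegative, and nondecreasing in both $n$ and $D$. Since $\cJ_D$ is additive over product densities,
\begin{equation}\label{eq:tensor}
\cJ_{kn}^\star(D)\ge k\,\cJ_n^\star(D),\qquad k=1,2,\dots
\end{equation}

\begin{proposition}\label{prop:price}
Let $T$ be continuous and $0<D<D'$. There is a constant $C$, depending only on $D$, $D'$ and the profile, such that for all $n$,
\[
\cJ_n^\star(D)\le\cW_n^\star(D)\le\cJ_n^\star(D')+C,\qquad \cW_n^\star(D)\le Cn .
\]
\end{proposition}

\begin{proof}
The first inequality is proved in Section~\ref{app:waves}. For the others, take a cycle of depth at most $D$ and smooth it with the heat semigroup. Put $\rho^\lambda:=e^{\lambda\Delta}\rho$ and $g^\lambda:=e^{\lambda\Delta}g$, and define
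\[
u^\lambda:=\frac{e^{\lambda\Delta}(\rho v)}{\rho^\lambda},\qquad
f^\lambda:=-T\nabla\log\rho^\lambda,\qquad
b^\lambda:=-T\nabla\log g^\lambda=\frac{e^{\lambda\Delta}(gv)}{g^\lambda}.
\]
The velocity $v^\lambda$ of the cycle $\rho^\lambda$ is the orthogonal projection of $u^\lambda$ onto gradients in $L^2(\rho^\lambda)$. We write $\|\cdot\|_\lambda$ for the norm of that space.

Fix $t$ and a point $y$. Let $\mE$ denote expectation under the law proportional to $\rho$ times the heat kernel centered at $y$. With $G:=g/\rho\in[1,e^\delta]$, we have $u^\lambda(y)=\mE v$ and $b^\lambda(y)=\mE[Gv]/\mE G$. By the Cauchy--Schwarz inequality,
\[
|b^\lambda-u^\lambda|^2\le\frac{\Var G}{(\mE G)^2}\big(\mE|v|^2-|u^\lambda|^2\big).
\]
Moreover, $\Var G\le(e^\delta-\mE G)(\mE G-1)\le s^2(\mE G)^2$. Integrate against $\rho^\lambda(y)\,dy$. Since $b^\lambda$ is a gradient, replacing $u^\lambda$ by its projection preserves the resulting inequality, and we obtain
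\begin{equation}\label{eq:loss}
\|v^\lambda\|_\lambda^2+s^{-2}\|b^\lambda-v^\lambda\|_\lambda^2\le\|v\|_\rho^2 .
\end{equation}
In particular, $\|b^\lambda\|_\lambda\le c\|v\|_\rho$.

The relative entropy of $\rho^\lambda$ with respect to $g^\lambda/\!\int g$ starts at a value at most $\kappa(\delta)$. It decreases with $\lambda$ at the rate $\|f^\lambda-b^\lambda\|_\lambda^2/T^2$. Hence
\begin{equation}\label{eq:bruijn}
\int_0^\infty\|f^\lambda-b^\lambda\|_\lambda^2\,d\lambda\le T^2\kappa(\delta).
\end{equation}
It follows that
\begin{equation}\label{eq:fine}
0\le H(\rho)-H(\rho^\lambda)=\frac1{T^2}\int_0^\lambda\|f^r\|_r^2\,dr\le2\kappa(\delta)+\frac{2\lambda c^2}{T^2}\|v\|_\rho^2 .
\end{equation}

Choose $\beta\in(0,\frac12]$ so small that, at all times,
\begin{equation}\label{eq:beta}
\frac{(1-\beta)^2}{s^2}-\beta\frac{T_h}{T_c}\ge\frac1{\sinh^2(D'/2T)} .
\end{equation}
Then choose $\lambda_0>0$ with $2\lambda_0c^2\dot T_+/T^2\le\beta$ at all times. By \eqref{eq:bruijn}, some $\lambda\in[\lambda_0/2,\lambda_0]$ satisfies
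\[
\int_0^{t_f}\|f^\lambda-b^\lambda\|_\lambda^2\,dt\le\frac2{\lambda_0}\int_0^{t_f}T^2\kappa(\delta)\,dt\le C .
\]
For this $\lambda$, \eqref{eq:work} and \eqref{eq:fine} give
\begin{equation}\label{eq:coarse}
\cW(\rho)\le\oint H(\rho^\lambda)\,dT-(1-\beta)\Wd+C .
\end{equation}

Convexity of the Fisher information gives $I(\rho^\lambda)\le n/(2\lambda)$. So the first term on the right of \eqref{eq:coarse} is at most $\sqrt{n/\lambda_0}\int T\|v\|_\rho\,dt$. Completing the square proves $\cW(\rho)\le Cn$.

Finally, let $U^\lambda$ be the potential that drives $\rho^\lambda$, so that $\nabla U^\lambda=f^\lambda-v^\lambda$. We have
\[
\|b^\lambda-v^\lambda\|_\lambda^2\ge(1-\beta)\|\nabla U^\lambda\|_\lambda^2-\beta^{-1}\|f^\lambda-b^\lambda\|_\lambda^2 .
\]
Periodicity of $H(\rho^\lambda)$ gives $\int T^{-1}\langle f^\lambda,v^\lambda\rangle_\lambda\,dt=0$, and therefore
\[
\int_0^{t_f}\|v^\lambda\|_\lambda^2\,dt\le\frac{T_h}{T_c}\int_0^{t_f}\|\nabla U^\lambda\|_\lambda^2\,dt .
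\]
Inserting \eqref{eq:loss} and the last two inequalities into \eqref{eq:coarse}, we get
\[
\cW(\rho)\le\cW(\rho^\lambda)-\int_0^{t_f}\Big[\frac{(1-\beta)^2}{s^2}-\beta\frac{T_h}{T_c}\Big]\|\nabla U^\lambda\|_\lambda^2\,dt+C .
\]
By \eqref{eq:beta}, the right side is at most $\cJ_{D'}(\rho^\lambda)+C$.
\end{proof}

We define the \emph{critical depth} of a profile by
\[
D_\star[T]:=\inf\{D>0:\ \cJ_n^\star(D)>0\text{ for some }n\}.
\]
For $T_c<T_h$, let $D_c$ be the solution of
\begin{equation}\label{eq:Dc}
\max_{T_c\le\Theta\le T_h}\sqrt{\frac\Theta{T_c}}\,\tanh\frac{D_c}{4\Theta}\,\tanh\frac{D_c}{4T_c}=1 .
\end{equation}
The solution exists and is unique, because the left side increases continuously and strictly from $0$ to $\sqrt{T_h/T_c}$.

\begin{proposition}\label{prop:critical}
Let $T$ be continuous and nonconstant, with values in $[T_c,T_h]$.
\begin{enumerate}
\item[a)] If $D<D_\star[T]$, then $\sup_n\cP_n^\star(D)<\infty$. If $D>D_\star[T]$, then $\cP_n^\star(D)/n$ lies between two positive constants for all large $n$.
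\item[b)] We have $D_c\le D_\star[T]<\infty$. For each period $t_f$, the infimum of $D_\star[T]$ over smooth profiles with values in $[T_c,T_h]$ equals $D_c$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $D<D_\star[T]$, apply Proposition~\ref{prop:price} with $D'\in(D,D_\star[T])$, for which $\cJ_n^\star(D')=0$ for all $n$. If $D>D_\star[T]$, then $\cJ_{n_0}^\star(D)>0$ for some $n_0$. By \eqref{eq:tensor}, $\lfloor n/n_0\rfloor\cJ_{n_0}^\star(D)\le\cW_n^\star(D)\le Cn$. This proves a).

For b), write $\mathcal S=-H$. Since $c^2=1+s^2$ and $\langle f,v\rangle_\rho=T\dot{\mathcal S}$,
\[
\|v\|_\rho^2+\frac{\|f-v\|_\rho^2}{s^2}=\frac{c^2\|v\|_\rho^2+\|f\|_\rho^2-2T\dot{\mathcal S}}{s^2}\ge\frac{2T(c|\dot{\mathcal S}|-\dot{\mathcal S})}{c^2-1},
\]
with equality when $f=\pm cv$. Using $(c-1)/(c+1)=\tanh^2(D/4T)$, we find that the integrand of $\cJ_D$ obeys
\begin{equation}\label{eq:rates}
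\langle f,v\rangle_\rho-\|v\|_\rho^2-\frac{\|f-v\|_\rho^2}{s^2}\le
\begin{cases}
T\tanh^2(D/4T)\,\dot{\mathcal S},&\dot{\mathcal S}\ge0,\\
T\coth^2(D/4T)\,\dot{\mathcal S},&\dot{\mathcal S}\le0 .
\end{cases}
\end{equation}
Put $T_*:=T_c\coth^2(D/4T_c)$. For $D\le D_c$ we have $T\tanh^2(D/4T)\le T_*\le T\coth^2(D/4T)$ at all times. The integrand is then at most $T_*\dot{\mathcal S}$, whose integral vanishes. Hence $\cJ_n^\star(D)=0$ for all $n$, and $D_\star[T]\ge D_c$.

In the other direction, let $y(t)$ be piecewise continuous with zero mean. On the circle of length $2\pi/k$, with $k$ small, consider the cycle
\[
\rho(t,x)=1+\tfrac12\exp\Big(-k^2\int_0^ty\,dt'\Big)\cos kx .
\]
Its velocity is $v=-y\,\partial_x\log\rho$, so the integrand of $\cJ_D$ equals $I(\rho)[Ty-y^2-(T-y)^2/s^2]$. As $k\to0$, $I(\rho)/k^2$ converges uniformly in $t$ to a positive constant. Thus $\cJ_1^\star(D)>0$ whenever
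\begin{equation}\label{eq:test}
\int_0^{t_f}\Big[Ty-y^2-\frac{(T-y)^2}{s^2}\Big]dt>0 .
\end{equation}
Let $\bar T$ and $\Var(T)$ be the mean and variance of the profile. For $y=(T-\bar T)/2$, the choice behind the fast protocol of \cite{Fu22}, condition \eqref{eq:test} becomes
\begin{equation}\label{eq:var}
\Var(T)>\frac1{t_f}\int_0^{t_f}\frac{(T+\bar T)^2}{\sinh^2(D/2T)}\,dt .
\end{equation}
This holds for large $D$, so $D_\star[T]<\infty$.

Finally, let $D>D_c$, and choose $\Theta\in(T_c,T_h]$ with $\Theta\tanh^2(D/4\Theta)>T_*$. Take $T=\Theta$ and $y=T/c$ during one part of the period. Take $T=T_c$ and $y=-T/c$ during the rest, with the two durations chosen so that $y$ has zero mean. These are the equality cases of \eqref{eq:rates}, and the integral in \eqref{eq:test} equals
\[
\big(\Theta\tanh^2(D/4\Theta)-T_*\big)\int_0^{t_f}y_+\,dt>0 .
\]
It stays positive when $T$ is slightly mollified and $y$ is kept fixed. The resulting smooth profile has $D_\star[T]\le D$.
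\end{proof}

\begin{remark}
The function $\tanh^2x/x$ has a single maximum, at the positive root $x\approx1.089$ of $\sinh2x=4x$. Solving \eqref{eq:Dc} gives $D_c\approx7.53\,T_c$ for all $T_h\ge1.73\,T_c$. For $T_h\le1.72\,T_c$, the maximum is attained at $\Theta=T_h$, and $D_c$ is the larger value determined by
\[
\tanh\frac{D_c}{4T_h}\,\tanh\frac{D_c}{4T_c}=\sqrt{\frac{T_c}{T_h}} .
\]
Note that $D$ bounds the total potential of all $n$ coordinates. Above the critical depth, a fixed energy range therefore extracts an extensive amount of work. The ratio $(c-1)/(c+1)$ in \eqref{eq:rates} has the form of the maximal efficiency of a linear energy converter \cite{KC}, with degree of coupling $\tanh(D/2T)$.
\end{remark}

\begin{remark}
The exponential factor in $\Lambda$ has the right order. Take $T=\bar T(1+\varepsilon\sin(2\pi t/t_f))$ and let $\varepsilon\to0$. Equality holds in \eqref{eq:exact}, in every dimension, for
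\[
D/\bar T\le2\log(1/\varepsilon)-\log(4\pi^2)-o(1).
\]
By \eqref{eq:var}, the power grows linearly in $n$ for $D/\bar T\ge2\log(1/\varepsilon)+\log32+o(1)$.
\end{remark}

\subsection{Maximal power with a deep potential}

We now determine the rate at which the limitless power of \cite{Fu22} is recovered as the constraint is lifted.

\begin{proposition}\label{prop:deep}
For continuous $T$ and every fixed $n$,
\[
\lim_{D\to\infty}\frac{\cP_n^\star(D)}D=\max\Big\{1,\frac n2\Big\}\,\frac1{t_f}\int_0^{t_f}\frac{\dot T_+}T\,dt .
\]
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:finite}, with $p=n$ if $n\ge3$ and $p\downarrow2$ otherwise. Since $\kappa(\delta)/\delta\to1$, \eqref{eq:exact} gives the lower bound with factor $1$. We also have $\cW_n^\star(D)\ge n\cJ_1^\star(D)$. It therefore suffices to find cycles on the circle with $\cJ_D/D\to\frac12\int(\dot T_+/T)\,dt$.

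Let $O$ be the open set of times, other than break points, at which $\dot T<0$. Let $\zeta(t)\in[0,1]$ be smooth, periodic, and positive exactly on $O$. On the unit circle, let $\rho$ be the wrapped centered Gaussian with standard deviation
\[
\ell(t):=e^{-D/2T(t)}+\zeta(t).
\]
Then $I(\rho)\le\ell^{-2}$, $v=-\ell\dot\ell\,\partial_x\log\rho$, and $H(\rho)=-\log\ell+O(1)$. Hence $\|v\|_\rho\le|\dot\ell|$ and $\|f\|_\rho/s\le Te^{D/2T}/s$, and both remain bounded as $D\to\infty$. Consequently
\[
\cJ_D(\rho)=-\int_0^{t_f}\dot T\log\ell\,dt+O(1).
\]
The ratio $-(\log\ell)/D$ is bounded. It converges to $0$ on $O$ and to $1/(2T)$ elsewhere. Dominated convergence completes the proof.
\end{proof}

\begin{remark}
If the temperature rises once per period, from $T_c$ to $T_h$, the maximal work is asymptotic to $\max\{1,n/2\}\,D\log(T_h/T_c)$. With deep potentials, quasi-static operation is thus asymptotically optimal on a line and in a plane. In three dimensions it is beaten by a factor $3/2$.
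\end{remark}

\section{Conclusions}\label{sec:conclusions}

A bound on the depth of the potential keeps the power of an overdamped engine finite, unless the bath is heated instantaneously. Under the condition $\Lambda\le\frac14$ and without upward jumps, no protocol improves on a quasi-static grating. For continuous profiles, deep potentials gain a factor $n/2$ when $n\ge3$, and the power becomes extensive in $n$ beyond a critical depth.

We have not determined the maximal power at intermediate depths, the behavior at $D=D_\star[T]$, or a closed form for the critical depth of an individual profile. Our protocols use arbitrarily fine spatial structure. It would be useful to know how quickly the limits are approached when the resolution of the potential is finite.

\section{Appendix}

\subsection{Limitless power under abrupt heating}\label{app:jump}

We prove the first statement of Proposition~\ref{prop:finite}. It suffices to take $n=1$ and any fixed $L$. Suppose that $[T]:=T(0^+)-T(0^-)>0$. Fix $a_0\in(0,1)$ with $T_h\log\frac{1+a_0}{1-a_0}<D$, and put
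\[
\sigma(a):=\frac1{2\pi}\int_0^{2\pi}(1+a\cos\theta)\log(1+a\cos\theta)\,d\theta .
\]
Note that $\sigma(0)=0$ and $\sigma(a_0)>0$. Call a cycle \emph{strict} if $\sup_t\osc U<D$. We show that from any strict cycle $\rho^0$ one can build a strict cycle whose work is larger by at least $\frac12\sigma(a_0)[T]$. Iteration, starting from the uniform state, then proves the claim. The idea is to suspend the existing potential briefly around the jump, and to use the freed depth on a much finer scale.

Let $\tau$ be small. Let $a(t)$ be smooth and supported in $(-\tau,\tau)$ modulo $t_f$, with $0\le a\le a(0)=a_0$. On the window $[-\tau,\tau]$, define $\bar\rho$ by
\[
\partial_t\bar\rho=T\sqrt{1-a^2}\,\partial_x^2\bar\rho,\qquad\bar\rho(-\tau)=\rho^0(-\tau).
\]
On $[\tau,t_f-\tau]$, set
\[
\bar\rho(t):=\rho^0(t)+\frac{t_f-\tau-t}{t_f-2\tau}\big(\bar\rho(\tau)-\rho^0(\tau)\big).
\]
Then $\bar\rho-\rho^0=O(\tau)$ at all times, in every spatial $C^j$ norm. Outside the window the same holds for the time derivative, so there the velocity and the potential change by $O(\tau)$. Inside the window, the velocity $\bar v=-T\sqrt{1-a^2}\,\partial_x\log\bar\rho$ is bounded independently of $\tau$. For small $\tau$, therefore, $\bar\rho$ is a cycle that satisfies the strict depth bound outside the window, and $\cW(\bar\rho)=\cW(\rho^0)+O(\tau)$.

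For $k$ a large multiple of $2\pi/L$, define the cycle
\[
\rho:=\bar\rho+\partial_x\big(k^{-1}a\bar\rho\sin kx\big)=\bar\rho\,m+O(1/k),\qquad m:=1+a\cos kx .
\]
It equals $\bar\rho$ outside the window. Inside the window, its flux is
\[
\rho v=\bar\rho\bar v-k^{-1}\partial_t(a\bar\rho)\sin kx+C_k(t),
\]
where $C_k$ is fixed by the condition $\int v\,dx=0$. The average of $1/m$ over a wavelength is $(1-a^2)^{-1/2}$, and $\int\bar v\,dx=0$. Hence $C_k\to0$ and $v=\bar v/m+o(1)$, uniformly as $k\to\infty$. Integrating in $x$, we obtain, up to functions of time,
\[
\phi=-T\log\bar\rho+o(1),\qquad U=-T\log m+o(1).
\]
By the choice of $a_0$, the cycle $\rho$ is strict for large $k$. Its dissipation in the window is $O(\tau)+o(1)$, and $H(\rho)\to H(\bar\rho)+\sigma(a(t))$ uniformly in $t$. Since $\oint\sigma(a)\,dT=\sigma(a_0)[T]+O(\tau)$, we conclude that
\[
\cW(\rho)=\cW(\rho^0)+\sigma(a_0)[T]+O(\tau)+o(1).
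\]
Choosing first $\tau$ small and then $k$ large gives the required gain. \qed

\subsection{Imitating a force by travelling waves}\label{app:waves}

We prove that $\cW_n^\star(D)\ge\cJ_D(\bar\rho)$ for continuous $T$ and every cycle $\bar\rho$. Mollification in time changes $\cJ_D$ arbitrarily little, so we may assume that $\bar\rho$ is smooth. Let $u$ be its velocity, and let $f=-T\nabla\log\bar\rho$.

Fix $D_0\in(0,D)$ and put $a(t):=\tanh(D_0/2T)$, so that $T\log\frac{1+a}{1-a}=D_0$. Fix a smooth, nonzero, $1$-periodic function $\omega(\theta)$ with zero mean and $|\omega|\le1$, and let $\Omega$ be a periodic primitive of it. Writing $\langle\cdot\rangle$ for the average over $\theta$, define
\[
r(t):=\Big\langle\frac1{1+a\omega}\Big\rangle>1,\qquad z:=\frac{f-u}{r-1},\qquad w:=u-z .
\]
The fields $z$ and $w$ are continuous, and $f=w+rz$. We shall superpose on $\bar\rho$ a fine wave that oscillates in the direction of $z$ and travels with velocity $w$.

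\emph{Cells.} Let $\eta>0$. Partition the space-time torus by a regular grid in the coordinates
\[
(x_1/L,\dots,x_n/L,\ t/t_f+x_1/L)\in(\mR/\mZ)^{n+1}.
\]
Take the grid so fine that, on each cell $i$, the fields $z$ and $w$ are within $\eta$ of values $z_i$ and $w_i$ that they take there. Write $z_i=|z_i|\xi_i$, with $\xi_i$ a unit vector. Choose smooth functions $\chi_i\in[0,1]$, compactly supported in the open cells, and let $B$ be the set where no $\chi_i$ equals $1$. At any fixed time, each of the $n+1$ coordinates is uniformly distributed under $dx$. We can therefore arrange that every time slice of $B$ has measure at most $\eta$.

\emph{The cycle.} On a lift of cell $i$ to $\mR^{n+1}$, put
\[
\theta_i:=\xi_i\cdot(x-w_it)/\epsilon,\qquad\Psi_i:=\epsilon\,a\bar\rho\,\chi_i\,\Omega(\theta_i),
\]
and extend $\Psi_i$ by zero. Define
\[
\rho:=\bar\rho+\sum_i\xi_i\cdot\nabla\Psi_i,\qquad
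j:=\bar\rho u+\sum_i\big[w_i\,(\xi_i\cdot\nabla\Psi_i)-\xi_i\,(\partial_t+w_i\cdot\nabla)\Psi_i\big].
\]
Then $\partial_t\rho+\nabla\cdot j=0$ exactly. Since $(\partial_t+w_i\cdot\nabla)\theta_i=0$, on cell $i$ we have
\[
\rho=\bar\rho\,m+O(\epsilon),\qquad j=\bar\rho\big(u+(m-1)w_i\big)+O(\epsilon),\qquad m:=1+a\chi_i\,\omega(\theta_i).
\]
The $O(\epsilon)$ terms may depend on $\eta$. We take $\epsilon$ small enough that they are at most $\eta$. For small $\eta$, $\rho$ is then a cycle with positive upper and lower bounds independent of $\eta$ and $\epsilon$. The field $j/\rho$ is bounded independently of both as well. Outside $B$,
\begin{equation}\label{eq:micro}
\frac j\rho=w+\frac zm+O(\eta)=f+z\Big(\frac1m-r\Big)+O(\eta).
\end{equation}

\emph{Depth.} Let $Q(t,\theta)$ be the zero-mean periodic primitive in $\theta$ of $(1+a\omega)^{-1}-r$, and set
\[
\psi:=-T\log\bar\rho+\epsilon\sum_i\chi_i|z_i|\,Q(t,\theta_i),\qquad R:=j/\rho-\nabla\psi .
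\]
The field $R$ is uniformly bounded, and by \eqref{eq:micro} it is $O(\eta)$ outside $B$. Thus $\|R(t,\cdot)\|_{L^q}\le C\eta^{1/q}$ at every time, where $q:=n+2$. The velocity potential $\phi$ of the cycle $\rho$ satisfies
\[
\nabla\cdot\big(\rho\nabla(\phi-\psi)\big)=\nabla\cdot(\rho R).
\]
For $q>n$, solutions of this equation obey $\osc(\phi-\psi)\le C\|R\|_{L^q}$, where $C$ depends only on $n$, $q$, $L$ and the upper and lower bounds of $\rho$. This follows from the energy estimate, Poincar\'e's inequality, and the local boundedness theorem for equations in divergence form \cite[Theorem 8.17]{GT}. By \eqref{eq:FP},
\[
U=-(\phi-\psi)-T\log m+O(\eta).
\]
Hence $\osc U\le D_0+C\eta^{1/q}\le D$ for small $\eta$.

\emph{Work.} Let $\epsilon\to0$ and then $\eta\to0$. Averaging over the fast phase at each time gives
\[
H(\rho)\to H(\bar\rho)+\big\langle(1+a\omega)\log(1+a\omega)\big\rangle .
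\]
The last term is a continuous function of $T(t)$, so it contributes nothing to $\oint H\,dT$. The velocity $v$ is the projection of $j/\rho$ onto gradients. Therefore, by \eqref{eq:micro},
\[
\|v\|_\rho^2\le\|j/\rho\|_\rho^2\to\int\bar\rho\,\big(|w|^2+2w\cdot z+r|z|^2\big)dx
=\|u\|_{\bar\rho}^2+\frac{\|f-u\|_{\bar\rho}^2}{r-1}.
\]
All these quantities are uniformly bounded, so we may integrate in time and obtain
\[
\cW_n^\star(D)\ge\cW(\bar\rho)-\int_0^{t_f}\frac{\|f-u\|_{\bar\rho}^2}{r-1}\,dt .
\]
As $\omega$ approaches a square wave with values $\pm1$, the denominator tends uniformly to $a^2/(1-a^2)=\sinh^2(D_0/2T)$. Letting $D_0\uparrow D$ completes the proof. \qed

\end{document}
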